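# On Functional Equivalence of Mixture-of-Experts Architectures with Arbitrarily Many Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran, Trinh, Bui and Nguyen proved that two Mixture-of-Experts (MoE) layers computing the same function differ by a permutation of the experts and a translation of the gate. Their theorems concern ReLU experts and require both layers to be nondegenerate. For Top-$k$ gating, they also require $k\ge2$ and at most $d+1$ experts in dimension $d$. We strengthen these theorems in each respect, assuming nondegeneracy of only one layer. For dense gating, their hypotheses on one layer already make it minimal, and a generic condition on its gate makes it the unique minimal representation. For sparse gating, we prove uniqueness for any number of experts in any dimension. When $k\ge3$, the second layer may even be arbitrarily large, once unused experts are deleted. For $n$ experts with $2\le k\le n-2$ and $d\ge4$, we identify the gate for arbitrary $C^2$ experts, and identify the experts too when they are analytic. This covers GELU and SwiGLU networks of any depth. Finally, we determine the symmetries of Top-1 gating, a case that was left open. Examples show that the ranges of $k$ are sharp.

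## 1 Introduction

Linear Mode Connectivity (LMC) is studied up to the symmetries of an architecture. To know which alignments of two trained models are available, one must know all parameters that compute a given function. This paper studies that question for a softmax-gated MoE layer.

**Functional Equivalence.** The closest work is that of Tran et al. [1]. Their dense theorem [1, Theorem 4.1] assumes that each of the two models has distinct ReLU experts and distinct differences of gating vectors. Their sparse theorem [1, Theorem 4.2] assumes that $k\ge2$ and that each model has strongly distinct ReLU experts and affinely independent gating vectors. These results allow a nondegenerate model to agree with a degenerate one outside its orbit, and Example 4.5 shows that this happens. They do not cover Top-1 gating, sparse gating with $n>d+1$, or the GELU experts used in the experiments of [1].

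**Statistical Identifiability.** Identifiability from a conditional density goes back to Jiang and Tanner [2]. Nguyen et al. [3] give quantitative Top-$k$ results, with matchings that may vary between routing regions. A density carries more information than the single averaged output considered here. For that output, Nguyen, Ho and Rinaldo [4] prove dense identifiability when distinct members of the expert family are linearly independent. Networks with a free linear output layer do not have this property.

**Geometry of Routing.** Top-$k$ cells and discontinuities are studied in [5, 6]. Recent extraction attacks recover routers from the positions of jumps [7, 8], and [8] labels the boundaries by finding triangles among them. We use both ideas in Theorem 4.3. That theorem adds uniqueness against an unrestricted second gate and arbitrary $C^2$ experts, including the scale of the gate, which the positions of jumps cannot reveal.

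**Contribution.** The paper is organized as follows.

1. Sections 2 and 3 define the models, their standard symmetries and the nondegeneracy conditions.
2. Section 4.1 states the results. Theorems 4.1 and 4.2 strictly contain the two theorems of [1]. Theorem 4.3 treats smooth experts, and Theorem 4.4 treats Top-1 gating.
3. Section 4.2 gives counterexamples that explain the assumptions.
4. Section 5 records the consequence for alignment.

The proofs are in Appendices A–D.

## 2 Preliminaries

**Mixture-of-Experts.** A model is a tuple $\phi=(s_i,E_i)_{i=1}^n$. The *scores* $s_i(x)=W_ix+b_i$ are affine functions on $\mathbb R^d$ with *slopes* $W_i$. The *experts* $E_i:\mathbb R^d\to\mathbb R^m$ are continuous. For $1\le k\le n$, let $T(x)$ index the $k$ largest scores, with ties resolved in favor of smaller indices. Put

$$
\mathcal S_k(x;\phi)=\frac{\sum_{i\in T(x)}e^{s_i(x)}E_i(x)}{\sum_{i\in T(x)}e^{s_i(x)}},\qquad \mathcal D=\mathcal S_n .
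$$

Primes refer to a second model $\phi'$, with $n'$ experts of which $k'$ are selected. Equality of two such maps means equality almost everywhere. We write $\sigma_1(x)\ge\dots\ge\sigma_n(x)$ for the sorted scores.

**Active regions.** A *tie hyperplane* is a set $\{s_i=s_j\}$ with $W_i\ne W_j$. A point on no tie hyperplane is *regular*, and $T$ is constant near it. Let $U_i$ be the set of regular points with $i\in T(x)$. A model is *reduced* if every $U_i$ is nonempty. Deleting the experts with $U_i=\emptyset$ gives a reduced model with the same map.

**Experts.** Let $\Psi$ be the Gaussian distribution function. Let $\mathcal A$ be the algebra generated by polynomials and the functions $\Psi\circ\ell$ with $\ell$ affine. A continuous map is *tame* if, near each point of some dense open set, its coordinates agree with elements of $\mathcal A$.

Tame maps form a vector space. They include networks of any depth with continuous piecewise polynomial activations, such as ReLU. They also include one-hidden-layer networks with the GELU activation $u\Psi(u)$.

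Following [1], two experts are *strongly distinct* if they differ on a dense set.

## 3 Group Action and Nondegenerate Gates

The group $G(n)$ of [1] permutes the experts and adds a common affine function to the scores. Write $\phi'\sim\phi$ if $n'=n$ and there are a permutation $\tau$ and an affine function $c$ such that, for all $i$,

$$
s_i'=s_{\tau(i)}+c,\qquad E_i'=E_{\tau(i)}\ \text{ on }U_{\tau(i)} .
$$

If the scores are distinct and $k'=k$, this relation implies that the maps are equal. For dense gating, continuity extends the equality of experts to all of $\mathbb R^d$.

The slopes are $B_h$ if a sum of $h$ of them, with repetition allowed, determines the multiset of indices. Slopes that are $B_2$ are called *Sidon*. Equivalently, the differences $W_i-W_j$ over ordered pairs $i\ne j$ are distinct. This is Assumption 2 of [1, Theorem 4.1], read over ordered pairs as its proof requires. We have

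$$
\text{affinely independent}\ \Longrightarrow\ B_3\ \Longrightarrow\ \text{Sidon}.
$$

Affine independence forces $n\le d+1$. In contrast, for every $n$ and $d$, almost every gate has $B_3$ slopes and no three scores that coincide on a hyperplane. Almost every gate also has entries that are algebraically independent over $\mathbb Q$. These properties survive the deletion of experts.

## 4 Symmetries and Functional Equivalence

### 4.1 Main Results

We start with dense gating.

**Theorem 4.1 (Dense gating).** *Let $\phi,\phi'$ have tame experts, and suppose $\mathcal D(\cdot;\phi)=\mathcal D(\cdot;\phi')$. Assume that:*

1. *the experts of $\phi$ are pairwise distinct;*
2. *the slopes of $\phi$ are Sidon.*

*Then $n'\ge n$. If $n'=n$, then $\phi'\sim\phi$ under any one of the following conditions:*

- *(a) the slopes of $\phi$ are $B_3$;*
- *(b) no three experts of $\phi$ are collinear in the space of functions;*
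- *(c) the slopes of $\phi'$ are Sidon.*

Conditions (a) and (b) involve $\phi$ alone. Applying the inequality in both directions and then using (c) recovers [1, Theorem 4.1].

For sparse gating, no relation between $n$ and $d$ is needed.

**Theorem 4.2 (Sparse gating).** *Let $2\le k\le n$ and $k'\le k$. Let $\phi,\phi'$ be reduced models with tame experts, and suppose $\mathcal S_k(\cdot;\phi)=\mathcal S_{k'}(\cdot;\phi')$. Assume that:*

1. *the experts of $\phi$ are pairwise strongly distinct;*
2. *the slopes of $\phi$ are $B_3$;*
3. *no $2k$ scores of $\phi$ coincide on a hyperplane.*

*Then $k'=k$ and $n'\ge n$, and $n'=n$ implies $\phi'\sim\phi$. If no $k$ scores of $\phi$ coincide on a hyperplane, then $n'=n$ holds automatically.*

The last statement applies to almost every gate when $k\ge3$. A model with affinely independent slopes is reduced and satisfies Assumptions 2 and 3. Applying the theorem in both directions therefore recovers [1, Theorem 4.2].

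The next result makes no reference to an activation function.

**Theorem 4.3 (Sparse gating with smooth experts).** *Let $2\le k\le n-2$ and $1\le k'\le n'\le n$. Let $\phi,\phi'$ have $C^2$ experts, and suppose $\mathcal S_k(\cdot;\phi)=\mathcal S_{k'}(\cdot;\phi')$. Put $r=\min(d,n-1)$, and assume the following of $\phi$.*

1. *One of these two conditions holds:*
   - *(i) the slopes are affinely independent;*
   - *(ii) $4\le d<n-1$, the entries of the gate are algebraically independent over $\mathbb Q$, and each expert is selected at one regular point and unselected at another.*
2. *Any $r+1$ scores coincide at some point where $E_1,\dots,E_n$ take pairwise distinct values.*

*Then $n'=n$, $k'=k$, and $s_i'=s_{\tau(i)}+c$ for a permutation $\tau$ and an affine function $c$. If the experts of both models are real analytic, then also $E_i'=E_{\tau(i)}$ on all of $\mathbb R^d$.*

Assumption 2 can be checked at finitely many points, so it holds for almost every choice of output biases. In (ii), every expert is unselected somewhere as soon as $n\ge2k$, because the selected sets at the two ends of a generic line are disjoint.

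Finally, let $k=1$. The *cells* of a reduced model are the full-dimensional polyhedra $V_i=\{s_i=\sigma_1\}$. Call $i,j$ *adjacent* if $V_i\cap V_j$ has dimension $d-1$.

**Theorem 4.4 (Top-1 gating).** *Let $\phi,\phi'$ be reduced models with continuous experts. Assume that $E_i\ne E_j$ on a dense subset of $V_i\cap V_j$ whenever $i,j$ are adjacent in $\phi$.*

1. *If $\mathcal S_1(\cdot;\phi)=\mathcal S_1(\cdot;\phi')$, then $n'\ge n$.*
2. *If $n'=n$, the maps are equal if and only if, after relabeling $\phi'$, we have $E_i'=E_i$ on $V_i$ for all $i$ and*
$$
s_i'-s_j'=\lambda_{ij}(s_i-s_j),\qquad \lambda_{ij}>0,\qquad\text{for all adjacent }i,j. \tag{1}
$$
3. *Suppose the slopes of $\phi$ are not collinear and no four of its scores coincide on an affine subspace of codimension two. Then (1) holds exactly when $s_i'=\lambda s_i+c$ for one $\lambda>0$ and one affine function $c$.*

The hypotheses of part 3 are generic when $d\ge2$ and $n\ge3$. The scaling noticed in [1] is then the only additional symmetry of the gate. If the slopes are collinear, the adjacency graph is a path and its $n-1$ factors $\lambda_{ij}$ are free.

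### 4.2 Necessity of the Assumptions

**Example 4.5 (Dense gating).** Conditions (a)–(c) cannot all be omitted. With $t=e^x$,

$$
\frac{t^4-t^5+t^7}{2+3t^4+t^5+t^7}=\frac{t^4}{2+2t+2t^2+t^4},
$$

as one sees by cancelling $1-t+t^3$. The left side has Sidon slopes $(0,4,5,7)$ and distinct constant experts $(0,\frac13,-1,1)$, so it satisfies the hypotheses of [1]. The right side also has four experts, but its slopes are $(0,1,2,4)$.

Nor can tameness be omitted. The scores $(x,0)$ and experts $(x,0)$ give the same map as the single expert $\operatorname{SiLU}(x)$. All three experts are SiLU networks, since $x=\operatorname{SiLU}(x)-\operatorname{SiLU}(-x)$.

**Example 4.6 (Sparse gating).** The number $2k$ in Theorem 4.2 is sharp, by a variation on an example in [1]. Take $d=1$, $n=2k$ and $s_i=w_ix$, with $B_3$ slopes $w_1<\dots<w_{2k}$. Adding $x$ to the last $k$ scores preserves the map.

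For $k=2$, larger equivalent models always exist. Given $\phi$ as in the theorem, form $n^2$ scores $2s_i+s_j$ and attach the expert $E_j$ to each. The two largest are $3\sigma_1$ and $2\sigma_1+\sigma_2$, so the map is unchanged. Since $\sigma_1'-\sigma_1=2\sigma_1$ is not affine, $\phi'\sim\phi$ fails even after reduction.

**Example 4.7 (Smooth experts).** Theorem 4.3 fails for every other value of $k$, even with analytic experts. For $k=1$, rescale the gate. For $k=n$, use any gate and make every expert equal to $\mathcal D(\cdot;\phi)$.

For $k=n-1$, let $F_l$ be the softmax average of all experts except the $l$-th. For any $\lambda>0$, the system

$$
\sum_{i\ne l}e^{\lambda s_i}E_i'=F_l\sum_{i\ne l}e^{\lambda s_i},\qquad l=1,\dots,n,
$$

has an analytic solution because $\mathbf 1\mathbf 1^\top-I$ is invertible. It gives an equivalent model with scores $\lambda s_i$.

**Example 4.8 (Top-1 gating).** Strong distinctness is not enough in Theorem 4.4. For every $a$, the scores $(0,x-a)$ with experts $(x-a)_+$ and $(a-x)_+$ give the zero map.

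## 5 Consequences for Linear Mode Connectivity

Translations of the gate do not change the loss barrier [1, Section 5.1], which motivates the search over permutations in [1]. To know that this search misses no gate symmetry, one must control every equivalent parameter, including degenerate ones.

Theorems 4.1(a,b), 4.2 and 4.3 give this control from hypotheses on the trained layer alone. Every equivalent layer of the same architecture has a permuted and translated gate. For a generic Top-1 layer with $d\ge2$ and $n\ge3$, Theorem 4.4 adds exactly one positive scalar to the search.

## 6 Conclusion

The standard symmetries describe functional equivalence for any number of sparse experts, without a nondegeneracy assumption on the second model. For $2\le k\le n-2$, they do so for every analytic activation under the hypotheses of Theorem 4.3. That theorem leaves open the case $d\le3$ with $n>d+1$. We have not addressed symmetries inside an individual expert or bounds on the loss barrier.

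## Appendix A. Results on Dense Gating

### A.1 Separating Exponentials from Experts

We use three known facts.

- Exponentials of polynomials with nonconstant pairwise differences are linearly independent over $\mathbb C(t)$ [1, Appendix B.2].
- (Kolchin–Ostrowski [9].) Let $K\subset L$ be differential fields of characteristic zero with the same constants. If $y_1,\dots,y_N\in L$ have derivatives in $K$ and are algebraically dependent over $K$, then a nontrivial linear combination of them with constant coefficients lies in $K$.
- (Liouville; see [10].) The function $\Psi$ is not elementary.

**Lemma A.1.** *Let $w_1,\dots,w_M\in\mathbb R^d$ be distinct, and let $f_1,\dots,f_M$ be tame. If $\sum_l e^{w_lx}f_l(x)=0$ on an open set $U$, then each $f_l$ vanishes on $U$.*

*Proof.* By density and continuity, we may assume that $U$ is a ball and that each $f_l$ is a scalar function in $\mathcal A$. Fix $x\in U$ and a direction $v$ for which the numbers $w_lv$ are distinct.

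On the line $x+tv$, each $f_l$ is a polynomial in $t$ and finitely many functions $y_q=\Psi(\alpha_qt+\beta_q)$. Since $\Psi(-u)=1-\Psi(u)$, we may take the pairs $(\alpha_q,\beta_q)$ distinct, with $\alpha_q>0$. All these functions are entire, so the identity holds for all $t\in\mathbb C$.

We have $y_q'=\gamma_qe^{h_q}$, where $\gamma_q\ne0$ and the polynomials $h_q=-\alpha_q^2t^2/2-\alpha_q\beta_qt$ are distinct. Let $\Lambda$ be the additive group generated by the $h_q$ and the $(w_lv)t$. It is free abelian of finite rank. Put $K=\mathbb C(t,e^h:h\in\Lambda)$. By the first fact, each homomorphism $\chi:\Lambda\to\mathbb C^*$ defines a differential automorphism of $K$ that fixes $\mathbb C(t)$ and sends $e^h$ to $\chi(h)e^h$.

Suppose the $y_q$ are algebraically dependent over $K$. Then $\sum a_qy_q\in K$ for constants $a_q$ that are not all zero. Hence $\sum a_q\gamma_q\chi(h_q)e^{h_q}$ has an antiderivative in $K$ for every $\chi$. The functions $\chi\mapsto\chi(h_q)$ are distinct Laurent monomials, so they are linearly independent. Taking a linear combination over $\chi$, we find that a single $e^{h_q}$ has an antiderivative in $K$. This contradicts Liouville's theorem.

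We may therefore compare the coefficients of each monomial in the $y_q$. The first fact then gives $f_l(x+tv)=0$ for all $l$ and $t$. ∎

### A.2 A Counting Lemma

**Lemma A.2.** *Let $A_1,\dots,A_n\in\mathbb R^d$ be Sidon, and let $e_1,\dots,e_n$ be distinct elements of a real vector space. For $1\le j\le n'$, with $n'\ge1$, let $B_j\in\mathbb R^d$ and the vectors $e_j'$ be arbitrary. Suppose that positive numbers $a_i,a_j'$ satisfy*

$$
\sum_{A_i+B_j=w}a_ia_j'(e_i-e_j')=0\qquad\text{for every }w. \tag{2}
$$

*Then $n'\ge n$. Suppose also that $n'=n$ and that (a) the $A_i$ are $B_3$, or (b) no three $e_i$ are collinear, or (c) the $B_j$ are Sidon. Then, after relabeling, $e_i'=e_i$, and both $B_i-A_i$ and $a_i'/a_i$ are independent of $i$.*

*Proof.* **Step 1: the inequality.** Merge indices with equal $B_j$ by adding their weights and taking the weighted average of their vectors. This preserves (2). It suffices to treat distinct $B_j$, since the inequality will then show that no merging can occur when $n'=n$.

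View $(i,j)$ as the entry in row $i$ and column $j$ of an array. Call two different entries *partners* if they have the same sum $A_i+B_j$. Partners lie in different rows and different columns. By the Sidon property, at most one pair of partners joins two given columns. So at most $n'-1$ such pairs meet column $j$.

At least $n-1$ entries of that column have $e_i\ne e_j'$, and by (2) each has a partner. Thus $n'\ge n$.

From now on let $n'=n$. Equality in the count has two consequences.

- Column $j$ has exactly one entry $(\tau(j),j)$ without a partner, and $e_j'=e_{\tau(j)}$.
- Every other entry has exactly one partner, and any two columns are joined by exactly one pair of partners.

Order both families lexicographically, and translate them so that $A_1=B_1=0$. The entry $(1,1)$ has the strictly smallest sum, so $\tau(1)=1$. Steps 2 and 3 show that $A_i=B_i$ for all $i$.

**Step 2: condition (a).** For $j\ge2$, let $(p_j,1)$ and $(q_j,j)$ be the partners joining columns $1$ and $j$. Then $B_j=A_{p_j}-A_{q_j}$ with $p_j\ne q_j$, and $j\mapsto p_j$ permutes $\{2,\dots,n\}$.

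For distinct $j,l\ge2$, the partners joining these columns give $B_j-B_l=A_u-A_v$ for some $u,v$. Hence

$$
A_{p_j}+A_{q_l}+A_v=A_{p_l}+A_{q_j}+A_u .
$$

By (a), the two multisets of indices agree. This forces $p_j=u$ and $p_l=v$, and then $q_j=q_l$. The common value of the $q_j$ differs from every $p_j$, so it is $1$. Thus the two ordered families coincide.

**Step 3: conditions (b) and (c).** In both cases $\tau$ is bijective. Under (c), at most one pair of partners joins two given rows, so every row has an entry without a partner. Under (b), suppose $\tau(j)=\tau(l)=u$ with $j\ne l$. Apply (2) to the partners $(p,j),(q,l)$ joining these columns. It makes the three distinct vectors $e_p,e_q,e_u$ collinear, which is excluded.

As in [1], consider the least $r$ with $A_r\ne B_r$, if there is one.

If $A_r<B_r$, let $(i,j)$ be the partner of $(r,1)$. Then $1<j<r$, so $A_i+A_j=A_r+A_1$. This contradicts the Sidon property.

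If $B_r<A_r$, the entry $(1,r)$ has a partner $(i,j)$ because $\tau(r)\ne1$. Here $1<i<r$ and $j<r$. We must have $i=j$, since otherwise $(j,i)$ would be a second partner of $(i,j)$. Thus $B_1+B_r=2B_i$, which contradicts (c). Under (b), apply (2) to the partners $(i,1),(1,i)$. It makes $e_1,e_i,e_{\tau(i)}$ collinear, so $\tau(i)=i$. Then $(i,i)$ has no partner, which is again a contradiction.

**Step 4: vectors and weights.** Now $A_i=B_i$ for all $i$. By the Sidon property, $(i,i)$ has no partner, so $e_i'=e_i$. For $i\ne j$, the partners $(i,j),(j,i)$ give $(a_ia_j'-a_ja_i')(e_i-e_j)=0$. Hence $a_i'/a_i$ is constant. ∎

### A.3 Proof of Theorem 4.1

Clearing denominators gives

$$
\sum_{i,j}e^{(W_i+W_j')x}\,e^{b_i}e^{b_j'}\bigl(E_i(x)-E_j'(x)\bigr)=0. \tag{3}
$$

By Lemma A.1, equation (2) holds with $A_i=W_i$, $B_j=W_j'$, $a_i=e^{b_i}$, $a_j'=e^{b_j'}$, and the experts as vectors. Lemma A.2 gives the theorem. ∎

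## Appendix B. Results on Sparse Gating

We prove Theorem 4.2. The gates differ locally by translations. We show that these translations form a convex function, and then use convexity to compare the numbers of experts.

A *chamber* is a component of the complement of the tie hyperplanes of both models. A line is *good* if it is transverse to these hyperplanes and meets no intersection of two distinct ones. The pairs of points that span good lines are dense in $\mathbb R^d\times\mathbb R^d$.

**Step 1: local matching.** On a chamber $C$, the selected sets $T_C,T_C'$ are constant, and (3) holds with the sum restricted to them. The experts of $\phi$ remain distinct on $C$. Lemmas A.1 and A.2(a) give $k'\ge k$, and hence $k'=k$.

They also give an affine function $c_C$ and a bijection $i\mapsto j$ from $T_C$ to $T_C'$ such that

$$
s_j'=s_i+c_C\ \text{ on }\mathbb R^d,\qquad E_j'=E_i\ \text{ on }C. \tag{4}
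$$

In particular, the scores indexed by $T_C'$ are distinct. The continuous function $c=\sigma_1'-\sigma_1$ equals $c_C$ on $C$. By continuity,

$$
\sigma_l'=\sigma_l+c\quad\text{on }\mathbb R^d,\qquad 1\le l\le k. \tag{5}
$$

**Step 2: $c$ is convex.** Let a good line $x_0+tv$ cross a tie hyperplane $H$ at $t=0$. Let $p$ and $p'$ be the numbers of maximal scores at $x_0$ in the two models. The $p$ maximal scores of $\phi$ coincide on $H$, so $p\le2k-1$.

List their derivatives along the line as $\mu_1>\dots>\mu_p$, and put $g_l=\mu_l-\mu_{l+1}$. The differences of these $p$ slopes are multiples of the normal to $H$. The Sidon property therefore makes the gaps $g_1,\dots,g_{p-1}$ distinct. Define nonnegative gaps $g_1',\dots,g_{p'-1}'$ in the same way.

The derivative of $\sigma_1$ jumps by $\mu_1-\mu_p$ at $t=0$. Thus the derivative of $c$ jumps by

$$
\gamma=\sum_{l<p'}g_l'-\sum_{l<p}g_l .
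$$

Equation (5) at $x_0$ gives $\min(p,k)=\min(p',k)$. Call this number $q$. For small $t>0$, equation (5) shows that the first $q-1$ gaps of the two lists agree. For small $t<0$, it shows that the last $q-1$ gaps agree.

If $p<k$, the lists are equal and $\gamma=0$. If $p\ge k$, then $p-1\le2(k-1)$, so each $g_l$ is among the first or the last $k-1$ gaps. Each of the distinct numbers $g_l$ therefore occurs in the second list, and $\gamma\ge0$.

So $c$ is convex on every good line. By continuity it is convex on $\mathbb R^d$. In particular, $c_C\le c$ everywhere, for every chamber $C$.

**Step 3: an injection of experts.** For each $i$, choose a chamber $C_i$ on which $s_i$ attains its best rank $\rho(i)$, where rank $1$ means largest. Since $\phi$ is reduced, $\rho(i)\le k$. Let $\iota(i)$ be the index matched with $i$ on $C_i$. Then

$$
s_{\iota(i)}'=s_i+c_{C_i}\le s_i+c\quad\text{on }\mathbb R^d. \tag{6}
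$$

Suppose $\iota(i)=\iota(l)$ with $i\ne l$. On $C_l$ we have $s_l+c=s_{\iota(l)}'\le s_i+c$. The scores of $\phi$ have no ties on a chamber, so $\rho(i)<\rho(l)$. By symmetry $\rho(l)<\rho(i)$, a contradiction. Thus $\iota$ is injective and $n'\ge n$.

**Step 4: the case $n'=n$.** Now $\iota$ is bijective. Fix a chamber $C$ and put $I=\iota^{-1}(T_C')$. On $C$, equations (4) and (6) give

$$
\sum_{i\in T_C}s_i+kc=\sum_{i\in I}(s_i+c_{C_i})\le\sum_{i\in I}s_i+kc\le\sum_{i\in T_C}s_i+kc .
$$

Equality holds throughout. Hence $I=T_C$, and $c_C=c_{C_i}$ for every $i\in T_C$. It follows that the matching in (4) is $\iota$, and that two chambers sharing a selected expert have the same $c_C$.

At a crossing as in Step 2, the expert with derivative $\mu_{\lceil p/2\rceil}$ has ranks $\lceil p/2\rceil$ and $\lfloor p/2\rfloor+1$ on the two sides. Both ranks are at most $k$, so the two chambers share a selected expert. Any two chambers are joined by a good line, so all the $c_C$ are equal and $c$ is affine.

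By (4), $s_{\iota(i)}'=s_i+c$, and $E_{\iota(i)}'=E_i$ on a dense subset of $U_i$. Continuity gives $\phi'\sim\phi$.

**Step 5: unrestricted $n'$.** Suppose no $k$ scores of $\phi$ coincide on a hyperplane. Then $p<k$ at every crossing, so $\gamma=0$ and $c$ is affine. Since $\phi'$ is reduced, each of its scores has the form $s_i+c$.

No score of $\phi'$ is repeated. Indeed, if $s_j'=s_l'$ with $j<l$, a chamber that selects $l$ also selects $j$, contrary to Step 1. Hence $n'\le n$, and Step 4 applies. ∎

## Appendix C. Results on Sparse Gating with Smooth Experts

We prove Theorem 4.3. The positions of the jumps determine the gate up to a nonzero factor. Their sizes near a fourfold tie then determine that factor.

Under Assumption 1, we have $r\ge3$, any $r+1$ slopes are affinely independent, and no $r+2$ scores coincide at a point.

### C.1 Junctions of the Routing Partition

At a point where $\sigma_k=\sigma_{k+1}$, let $S,J,R$ index the scores above, equal to and below this value. Thus $0<k-|S|<|J|$. The set of points of a given type $(S,J,R)$, if nonempty, is a *wall* when $|J|=2$ and a *junction* when $|J|=r+1$. The *level* of a junction is $k-|S|\in\{1,\dots,r\}$.

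**Lemma C.1.** *Every index lies in the set $J$ of some junction. Any two junctions are joined by a chain of junctions whose consecutive sets $J$ share at least three indices. Some junction has level in $\{2,\dots,r-1\}$.*

*Proof.* In case (i) there is one junction. It has $J=\{1,\dots,n\}$ and level $k$, so all claims hold.

In case (ii), consider the convex function

$$
\sigma_1+\dots+\sigma_k=\max_{|T|=k}\sum_{i\in T}s_i .
$$

Its domains of linearity form a polyhedral complex. The points of type $(S,J,R)$ form a relatively open face of codimension $|J|-1$, so the junctions are the vertices. Since the differences of slopes span $\mathbb R^d$, the epigraph contains no line. Therefore every closed face contains a vertex, and the vertices are connected by bounded edges.

Each expert changes from selected to unselected across some wall. It then belongs to $J$ at every vertex in the closure of that wall. This proves the first claim.

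An edge has a type $(S_0,J_0,R_0)$ with $|J_0|=d$ and $1\le k-|S_0|\le d-1$. The type of an endpoint is obtained by moving one index from $S_0$ or $R_0$ into $J_0$. This proves the second claim, and shows that neighboring levels differ by at most one.

If the third claim fails, then all levels equal $1$ or all equal $d$. In the first case, both endpoints of every bounded edge have $S=S_0$. So all junctions have the same set $S$, of size $k-1\ge1$. In the second case they likewise have the same set $R$, of size $n-k-1\ge1$. Either conclusion contradicts the first claim. ∎

### C.2 Proof of Theorem 4.3

Let $\Gamma$ be the union of the complete graphs on the sets $J$ of all junctions. It is a connected graph on $\{1,\dots,n\}$. We identify affine functions with vectors in $\mathbb R^{d+1}$.

**Step 1: jumps reveal directions.** On a wall of type $(S,\{i,j\},R)$, the limit of $\mathcal S_k(\cdot;\phi)$ from the side $s_i>s_j$ minus its limit from the other side is

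$$
\frac{E_i-E_j}{1+\sum_{l\in S}e^{s_l-s_i}} . \tag{7}
$$

By Assumption 2, every junction contains a point near which the experts take distinct values. Near that point, the scores in $J$ realize every ordering, with any prescribed ties, because their slopes are affinely independent. So each edge $ij$ of $\Gamma$ has a wall on which (7) is nonzero on a relatively open set.

The map of $\phi'$ is continuous off its tie hyperplanes. Hence $\{s_i=s_j\}$ is one of them. Choose a pair $\pi(ij)$ of indices of $\phi'$ whose score difference is a nonzero multiple of $s_i-s_j$. Any four scores of $\phi$ are affinely independent, so $\pi$ is injective.

**Step 2: the second gate is nondegenerate.** We claim that $n'=n$, and that three distinct pairs of indices of $\phi'$ have linearly dependent score differences only if they form a triangle.

In case (i), the differences of the $s_j'$ span a space of dimension at least $n-1$. Since $n'\le n$, we get $n'=n$, and the $s_j'$ are affinely independent. The claim follows.

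In case (ii), we use a dimension count in the manner of unlabeled rigidity theory [11]. Normalize each gate by subtracting its first score and dividing by one nonzero entry. Call the results $\hat s$ and $\hat s'$.

Suppose a configuration $(z_i)$ satisfies $z_i-z_j\in\mathbb R(s_i-s_j)$ on every edge of $\Gamma$. The three proportionality factors around a triangle are equal, because two of its sides are linearly independent. By Lemma C.1 all factors are equal, so $z_i=\mu s_i+z_0$ for some $\mu$ and $z_0$. Together with the normalization, these conditions form a linear system whose unique solution is $\hat s$.

By Step 1, this system can be written with coefficients in $\mathbb Q(\hat s')$. Hence $\mathbb Q(\hat s)\subset\mathbb Q(\hat s')$. Comparing transcendence degrees gives

$$
(d+1)(n-1)-1\le\operatorname{trdeg}\mathbb Q(\hat s')\le(d+1)(n'-1)-1 .
$$

Thus $n'=n$, and the entries of $\hat s'$ not fixed by normalization are algebraically independent.

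Three distinct pairs that do not form a triangle form a forest. The determinant of the first three coordinates of their differences is then a nonzero homogeneous polynomial over $\mathbb Q$ in the entries of the $s_j'-s_1'$. It remains nonzero when one variable is set to $1$, so it does not vanish at $\hat s'$. This proves the claim.

**Step 3: the gate up to a factor.** We pass from edges to vertices as in Whitney's argument [12]; compare [8]. By Step 2, $\pi$ sends triangles to triangles. For a triangle of $\Gamma$, say $123$, label its image $1'2'3'$ so that $\pi(ij)=i'j'$. The three proportionality factors agree, so one map $z\mapsto\lambda z+c$ with $\lambda\ne0$ sends $s_i$ to $s_{i'}'$ for $i=1,2,3$.

Let $123$ and $124$ be triangles in the same set $J$, and let $4'$ be the third vertex of the second image. Suppose the second labeling exchanges $1'$ and $2'$. Then $\pi(14)=2'4'$ and $\pi(24)=1'4'$. The edges $\pi(13)=1'3'$ and $\pi(14)$ lie in a common triangle, so $3'=4'$. This gives $\pi(13)=\pi(24)$, contradicting injectivity.

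The maps attached to the two triangles therefore agree at $s_1$ and $s_2$, and so are equal. By Lemma C.1, a single map serves all junctions. It sends the $n$ scores of $\phi$ to $n$ distinct scores of $\phi'$. After relabeling,

$$
s_i'=\lambda s_i+c\quad\text{for all }i,\qquad\lambda\ne0 .
$$

The selected set of $\phi'$ must change across the walls found in Step 1. Hence $k'=k$ if $\lambda>0$, and $k'=n-k$ if $\lambda<0$.

**Step 4: $|\lambda|=1$.** Take a junction with level in $\{2,\dots,r-1\}$. Near it there is a point where the experts take distinct values and four scores tie, with exactly $k-2$ scores above them and the rest below. Label the tied indices $1,2,3,4$, and let $S_0,R_0$ index the upper and lower scores.

These strict inequalities persist on a nonempty relatively open subset $Y$ of $\{s_1=s_2=s_3=s_4\}$. Shrink $Y$ so that a fixed coordinate of $E_1-E_2$ is nonzero on it, and consider only that output coordinate.

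Work in the hyperplane $H=\{s_1=s_2\}$. Put $u_i=s_i-s_1$ and $\varepsilon=\operatorname{sign}\lambda$, and define

$$
P=1+\sum_{i\in S_0}e^{u_i},\qquad
Q=\begin{cases}1+\sum_{i\in S_0}e^{\lambda u_i}&\text{if }\lambda>0,\\[2pt] 1+\sum_{i\in R_0}e^{\lambda u_i}&\text{if }\lambda<0.\end{cases}
$$

Near $Y$, the quadrant $u_3>0>u_4$ lies in a wall. Compare the jumps (7) of the two models there. The $C^2$ function $f=\varepsilon(E_1'-E_2')/(E_1-E_2)$ equals

$$
f_3=\frac{Q+e^{\lambda u_3}}{P+e^{u_3}}\quad\text{if }\lambda>0,\qquad
f_3=\frac{Q+e^{\lambda u_4}}{P+e^{u_3}}\quad\text{if }\lambda<0.
$$

On the opposite quadrant, $f$ equals the function $f_4$ obtained by exchanging $3$ and $4$.

Both quadrants are open in $H$, and both accumulate at every point of $Y$. So $f_3$ and $f_4$ have the same derivatives along $H$, up to order two, at every point of $Y$. The corresponding derivatives of

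$$
\Delta=\log\frac{f_3}{f_4}
=\varepsilon\log\frac{Q+e^{\lambda u_3}}{Q+e^{\lambda u_4}}-\log\frac{P+e^{u_3}}{P+e^{u_4}}
$$

therefore vanish on $Y$. There $u_3=u_4=0$, and

$$
d\Delta=\Bigl(\frac{|\lambda|}{Q+1}-\frac1{P+1}\Bigr)(du_3-du_4).
$$

The forms $du_3,du_4$ are independent on $H$. Hence

$$
Q+1=|\lambda|(P+1)\quad\text{on }Y. \tag{8}
$$

If $n\ge5$, then $r\ge4$, so each $u_i$ with $i\in S_0\cup R_0$ is nonconstant on $Y$. If $n=4$, there are no such indices. In both cases, linear independence of exponentials lets us compare the constant terms in (8). This gives $2=2|\lambda|$.

**Step 5: $\lambda\ne-1$.** Suppose $\lambda=-1$. If $n=4$, then $P=Q=1$ and

$$
\Delta=2\log\cosh(u_4/2)-2\log\cosh(u_3/2).
$$

Its Hessian on $Y$ is nonzero, a contradiction.

If $n\ge5$, equation (8) reads $\sum_{l\in R_0}e^{-u_l}=\sum_{i\in S_0}e^{u_i}$. At least one sum is nonempty, so both are. By linear independence of exponentials, some $u_i+u_l$ with $i\in S_0$ and $l\in R_0$ is constant on $Y$. Then

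$$
W_i+W_l-2W_1\in\operatorname{span}(W_2-W_1,\ W_3-W_1,\ W_4-W_1).
$$

This contradicts affine independence in case (i). In case (ii) it contradicts algebraic independence, since $d\ge4$. Hence $\lambda=1$ and $k'=k$.

**Step 6: analytic experts.** Put $\delta_i=e^{s_i}(E_i-E_i')$. If a set $T$ is selected on an open set, then $\sum_{i\in T}\delta_i$ vanishes there, and by analyticity it vanishes everywhere. Comparing the two sides of a wall gives $\delta_i=\delta_j$ for each edge $ij$ of $\Gamma$. Since $\Gamma$ is connected, all the $\delta_i$ are equal. A sum of $k$ of them is zero, so each is zero. ∎

## Appendix D. Results on Top-1 Gating

We prove Theorem 4.4. A generic segment meets cell boundaries only in the relative interiors of facets shared by two adjacent cells.

**Step 1: recovering the cells.** Suppose the maps are equal. On the interior of $V_j'$, they agree almost everywhere with the continuous function $E_j'$.

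Suppose this convex set meets the interiors of two cells of $\phi$. A generic segment inside it then crosses a facet $V_p\cap V_q$. Taking limits from the two sides gives $E_p=E_j'=E_q$ on a relatively open part of that facet, contrary to the hypothesis.

Thus each cell of $\phi'$ lies in a cell of $\phi$, and $n'\ge n$. If $n'=n$, the cells coincide after relabeling, and $E_i'=E_i$ on $V_i$ by continuity. For adjacent $i,j$, both $s_i-s_j$ and $s_i'-s_j'$ vanish on the common facet and are positive inside $V_i$. This gives (1).

**Step 2: the converse.** Assume (1). Fix $x$ in the interior of $V_i$ and an index $l\ne i$. Take a generic segment from $x$ into $V_l$, passing through cells $i=i_0,i_1,\dots,i_q=l$.

Each difference $s_{i_p}-s_{i_{p+1}}$ is affine on the segment, zero at its crossing and positive just before it. It is therefore positive at $x$. Summing (1) along the path gives $s_i'(x)>s_l'(x)$. So the two gates have the same cells, and equality of the experts on these cells gives equality of the maps.

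**Step 3: a single scale.** This is the classical triangle argument for polytopes and their liftings [13, 14]. The upper faces of $\operatorname{conv}\{(W_i,b_i)\}$ project to a polyhedral subdivision of $\operatorname{conv}\{W_i\}$ that is dual to the complex of cells [15, Section 3.1]. A face of dimension $q$ in the subdivision corresponds to a face of codimension $q$ on which the scores of its vertices coincide. In particular, the edges are the adjacent pairs. Under the hypotheses of part 3, the subdivision has dimension at least two and all its two-dimensional faces are triangles.

Summing (1) around a triangle shows that its three factors are equal. In a polytope of dimension at least two, any two edges are joined by a chain of two-dimensional faces sharing edges, because the graphs of the polytope and of its vertex figures are connected. So the factor is constant on each maximal polytope of the subdivision.

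The maximal polytopes are connected through common facets, and each such facet contains an edge. All factors therefore equal one $\lambda>0$. Since the adjacency graph is connected, $s_i'-\lambda s_i$ is independent of $i$. Conversely, $s_i'=\lambda s_i+c$ with $\lambda>0$ implies (1). ∎
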